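# Graph Pattern Counting under Local Differential Privacy with Neighbor Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wang and Dong count acyclic patterns under edge local differential privacy, and they save bandwidth by letting adjacent nodes message each other directly. We ask whether these channels can also improve accuracy when each edge must stay hidden from the analyzer and all other nodes together.

For every connected pattern $H$, on $N$-node graphs of bounded degree, we determine the optimal error with and without channels, for all $\varepsilon\le 1$ and unlimited interaction. Without channels it is $\Theta(\min\{N,\sqrt N\varepsilon^{-\tau(H)}\})$, where $\tau(H)$ is the connected vertex cover number. For general patterns, this exponent was previously known only to lie between 1 and the number of edges. With channels the exponent becomes $\kappa(H)$: half the largest number of vertices that can be covered by disjoint edges and odd cycles of length at least five. For trees this is the matching number, and triangles become as easy to count as edges.

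The optimal channel mechanism protects edges whose endpoints respect the degree bound. We prove that this restriction is necessary for triangles, and that paths with at least four edges gain a power of $\varepsilon$ even without it.

## 1 Introduction

In edge local differential privacy (edge-LDP), each node knows its own neighbors, and an untrusted analyzer learns about the graph from randomized reports. Hu, Wang and Dong [11] gave the first mechanism that counts any tree with error $\tilde O(\sqrt N\,\mathrm{poly}(d))$ on $N$-node graphs of maximum degree $d$. For any connected pattern with $h$ vertices and $k$ edges, Chen and Peng [5] then proved an upper bound of $\tilde O(\sqrt N d^{h-2}\varepsilon^{-k})$ and a lower bound of $\Omega(\sqrt N d^{h-2}\varepsilon^{-1})$. This settles the roles of $N$ and $d$ at fixed privacy, up to logarithms. It leaves open the power of $\varepsilon$, which decides how large a sparse network must be before a count is informative.

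The mechanisms of [11] have a feature absent from the usual model: adjacent nodes communicate directly. These channels are used only to reduce communication, and every message on them would be safe to publish. The authors also remark that their random marks give no privacy amplification, and that hiding the marks is difficult because neighbors need them. Yet a message on an edge is seen by exactly the two parties who already know that the edge exists. This suggests our question:

*How much accuracy can be gained by keeping messages between neighbors secret, if each edge must be hidden from everyone except its endpoints?*

There are two obstacles.

**Challenge 1. Using secrets that protect only one edge.** An adversary attacking the edge $uv$ reads every other channel of $u$ and $v$. A message may therefore be counted as secret for one edge only.

**Challenge 2. Ruling out all interactive mechanisms.** The known lower bound gives one factor of $1/\varepsilon$. Measuring the gain requires tight higher powers, in both models.

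For Challenge 1, we place random keys on the edges so that each copy of the pattern holds additive shares of a slightly biased bit. For Challenge 2, we bound mixed differences of the transcript probability, by martingale inequalities without channels and by a trace inequality with them.

| Pattern | Best general bounds [5] | Edge-LDP: $\tau$ | With channels: $\kappa$ |
|---|---|---|---|
| Path with $k\ge2$ edges | $[1,k]$ | $k-1$ | $\lceil k/2\rceil$ |
| Tree with $k\ge2$ edges | $[1,k]$ | number of non-leaves | matching number |
| Triangle | $[1,3]$; at most 2 by [12] | $2$ | $1$ |
| Cycle with $k\ge4$ edges | $[1,k]$ | $k-1$ | $k/2$ |
| Clique on $h\ge4$ vertices | $[1,\binom h2]$ | $h-1$ | $h/2$ |

*Table 1. The exponent $x$ in the optimal error $\Theta(\min\{N,\sqrt N\varepsilon^{-x}\})$, for fixed $H$ and $d$.*

Our contributions are as follows.

1. We determine the optimal error in standard edge-LDP (Theorems 4.1, 4.2 and 4.5). The exponent is $\tau(H)$, and each node publishes at most one bit.
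2. We determine the optimal error with channels, when privacy is required on graphs of degree at most $d$ (Theorems 5.2, 5.3 and 5.6). The exponent is $\kappa(H)$. The edge-LDP lower bound holds under the same requirement, so the gain is due to the channels.
3. When privacy is required on all graphs, we show that channels still beat every edge-LDP mechanism for paths with at least four edges, while triangles need exponent at least $3/2$ (Section 6).

The results are theoretical and concern pure privacy. They are tight in $N$ and $\varepsilon$ for fixed $d$. We do not determine the optimal dependence on $d$, and unlike [11] we assume that a degree bound is public.

## 2 Related Work

Under edge-LDP, Imola, Murakami and Chaudhuri [12] counted stars and triangles with errors $O(\sqrt N/\varepsilon)$ and $O(\sqrt N/\varepsilon^2)$ at bounded degree. Theorem 4.5 shows that the second bound is optimal. Eden, Liu, Raskhodnikova and Smith [8] proved an interactive lower bound for triangles by reduction from summation, which [5] extended to all patterns. Our mechanisms take random marking and bottom-up aggregation from [11], where the marking is adapted from color-coding [1]. Closing cycles with public random signs, as we do in Section 4, appears in [5].

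Beimel, Nissim and Omri [3] and McGregor et al. [14] studied differential privacy against other participants in a protocol. The product form of transcript probabilities is a standard tool in that literature. Cyffers and Bellet [7] and Ghazi, Kumar, Manurangsi and Wang [9] improve on local privacy through limited visibility or trusted neighbors. They protect values held at nodes. Here the network itself is the secret, and all $N-2$ other nodes may collude.

In cryptography, topology-hiding computation [15, 2] conceals the communication graph under a simulation-based definition. Our use of triangles in Section 5.1 borrows the multiplication rule for three-party replicated secret sharing (see [13]). We know of no earlier error bounds for pattern counting in the channel model defined below.

## 3 Preliminaries

### 3.1 Notations

The input $G$ is a simple graph with $N$ *nodes* and $M$ edges. We write $d(v)$ for a degree, $d(G)$ for the maximum degree, and $\mathcal G_d$ for the graphs with $d(G)\le d$. The pattern $H$ is connected, with $h$ *vertices* and $k\ge1$ edges. It has $Q_H(G)$ copies in $G$, not necessarily induced, and hence $|\mathrm{Aut}\,H|\,Q_H(G)$ embeddings.

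Throughout, $d\ge d(H)$, $0<\varepsilon\le1$, and $N$ exceeds a constant depending on $H$. From here on, hidden constants depend only on $H$, unless a subscript $d$ is shown.

A mechanism has *error* $\alpha$ if, on every $G\in\mathcal G_d$, its output is within $\alpha$ of $Q_H(G)$ with probability at least $2/3$. An unbiased mechanism has error at most twice its worst-case standard deviation. The constant output 0 has error $O_d(N)$.

Let $\tau(H)$ be the least size of a vertex cover $S$ such that $H[S]$ is connected. Call a set of edges a *bundle* if it is a triangle or the set of all edges at a vertex. Define
$$\kappa(H)=\min\Big\{\sum_{K\text{ bundle}}x_K:\ x\ge0,\ \sum_{K\ni e}x_K\ge1\text{ for every edge }e\Big\}.$$
This definition also applies to disconnected graphs.

### 3.2 Local Differential Privacy with Channels

A *channel mechanism* proceeds in steps. The step number and the public transcript determine who acts and how. Either one node or the analyzer appends a message to the public transcript, or one node sends private messages to its neighbors. A node's messages may depend on its neighbor set, its coins, the public transcript and its own channels. The analyzer may post public coins, and its output is a function of the final transcript $t$.

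The number of steps and the message alphabets are finite but otherwise unrestricted. Simultaneous rounds can be serialized. All parties follow the protocol, and traffic on a channel is visible only to its endpoints.

For a pair of nodes $e$, let $m_e$ be the record of all messages on that channel. The special value $m_e=\bot$ means that $e$ is not an edge. The *view against $e$* is $(t,(m_f)_{f\ne e})$.

**Definition 3.1.** A mechanism is *$\varepsilon$-private on a class $\mathcal C$* if, whenever $G$ and $G+e$ lie in $\mathcal C$, the probabilities of each view against $e$ under the two graphs are within a factor $e^\varepsilon$.

For a mechanism that sends no private messages, this is $\varepsilon$-edge-LDP on $\mathcal C$, as defined in [11].

The parties have independent coins. So, if the non-$\bot$ entries of $m$ are exactly the edges of $G$,
$$\Pr_G[t,m]=\pi(t)\prod_v L_v\big(t,(m_e)_{e\ni v}\big).\tag{1}$$
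Here $L_v$ is the probability that $v$ sends the messages attributed to it when it is fed the others, and $\pi$ is the same quantity for the analyzer. These functions do not depend on $G$.

For the same reason, given the view against $uv$, the coins of the other parties have a law that does not depend on whether $uv$ is an edge. Definition 3.1 therefore protects $uv$ against the analyzer and all other nodes together.

### 3.3 Useful Results

**Lemma 3.2 (Cornuéjols and Pulleyblank [6]).** The polytope of nonnegative edge weights in which every bundle has total weight at most 2 has integral vertices.

By LP duality, the largest total weight in this polytope is $2\kappa$. An integral point consists of vertex-disjoint pieces: edges of weight 2, and unit-weight paths and cycles other than triangles. A path or even cycle with $\ell$ edges contains a matching with at least $\ell/2$ edges. Hence *$2\kappa$ is the largest number of vertices covered by vertex-disjoint edges and odd cycles of length at least five.*

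It follows that $\tau/2\le\kappa\le\tau$. The second inequality is immediate. For the first, as in [16], the vertices that have a child in a depth-first search tree form a connected vertex cover. Those on even levels can be matched to children, and so can those on odd levels.

**Lemma 3.3 (Burkholder [4]).** Let $Y$ be a finite martingale that starts at 0 and has increments $y_j$. Put $[Y]=\sum_jy_j^2$. For $p\ge2$, its final value satisfies
$$(p-1)^{-1}\big\|[Y]^{1/2}\big\|_p\le\|Y\|_p\le(p-1)\big\|[Y]^{1/2}\big\|_p .$$
Also, $\|\sum_jc_jy_j\|_p\le(p-1)\|Y\|_p$ for predictable $c_j\in[-1,1]$.

**Lemma 3.4 (Weyl and Horn; see [10, §3.3]).** For square matrices $Y_i$ and $p>0$,
$$\sum_j|\lambda_j(Y_1\cdots Y_\ell)|^p\le\sum_j\prod_i \mathrm{sv}_j(Y_i)^p,$$
where $\lambda_j$ are the eigenvalues and $\mathrm{sv}_j$ is the $j$-th largest singular value.

**Lemma 3.5 (Efron–Stein; see [17]).** If $Y$ is a function of independent variables, and $Y^{(w)}$ is its value after the $w$-th is resampled, then $\mathrm{Var}\,Y\le\frac12\sum_w\mathbb E(Y-Y^{(w)})^2$.

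## 4 Pattern Counting without Channels

We first settle the standard model, which is the baseline for measuring the gain. Proofs of all new lemmas and theorems are in Appendix A.

### 4.1 Reporting from a Connected Cover

Let $S$ be a connected vertex cover of size $\tau=\tau(H)$, and let $T$ be a spanning tree of $H[S]$ with root $a_0$. Orient the edges of $H$ so that every tail lies in $S$ and the edges of $T$ point from parent to child.

Let $I(b)$ be the set of arcs into $b$, together with the symbol $b$ itself if $b\in S$. A *pick* by a node $v$ equals each neighbor with probability $1/\max\{d,d(v)\}$, and equals $\bot$ otherwise. Put $\theta=\min\{1/2,\ d\varepsilon/(8k)\}$.

**Algorithm 1.**

1. Each node $w$ gets a public uniform mark $r_w\in V(H)$. For each $b$, it also gets public signs $(\sigma_i(w))_{i\in I(b)}$, uniform subject to having product 1. These draws are independent.
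2. Process the vertices $a\in S$ from the bottom of $T$ upward. Each node $v$ with mark $a$ privately draws independent picks $\psi_e(v)$ for the arcs $e=(a,b)$. It sets $z_v=0$ if some pick is $\bot$ or lacks the corresponding mark $b$. Otherwise it sets
$$z_v=\sigma_a(v)\prod_{e=(a,b)}\sigma_e(\psi_e(v))\prod_{e=(a,b)\in T}y_{\psi_e(v)}.$$
It publishes a random sign $y_v$ with mean $\theta z_v$.
3. The analyzer outputs $\dfrac{h^hd^k}{|\mathrm{Aut}\,H|\,\theta^\tau}\displaystyle\sum_{v:\,r_v=a_0}y_v$.

**Theorem 4.1.** Algorithm 1 satisfies $\varepsilon$-edge-LDP on all graphs.

**Theorem 4.2.** On $\mathcal G_d$, Algorithm 1 is unbiased and has standard deviation $O\big(\sqrt N d^k\max\{1,(d\varepsilon)^{-\tau}\}\big)$.

For $\varepsilon\le1/d$, this improves on the bound of [5] whatever the value of $d$. For fixed $\varepsilon$ and polynomially large $d$, their bound is better.

*Communication analysis.* After the public coins, there are at most $\tau$ rounds. Each node publishes at most one bit and reads $O(1)$ public values.

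### 4.2 Lower Bound

Let $P_G(t)$ be the probability of the transcript $t$. For a set $F$ of non-edges of $G$, define
$$\partial_FP_G(t)=\sum_{X\subseteq F}(-1)^{|F\setminus X|}P_{G+X}(t).$$

A *test configuration* consists of a graph $G_0\in\mathcal G_d$ and disjoint sets $U_a$, $a\in V(H)$, each containing $n\ge N/(4h)$ isolated nodes of $G_0$. A *placement* $\phi$ chooses the nodes $\phi(a)\in U_a$ independently and uniformly. Write $\mathbb E_0$ for expectation over $t\sim P_{G_0}$, and put
$$D_\phi(t)=\partial_{\phi(E(H))}P_{G_0}(t)\big/P_{G_0}(t).$$
By privacy, all the laws $P_G$ with $G\in\mathcal G_d$ have the same support. The next lemma applies with or without channels.

**Lemma 4.3.** Suppose that a mechanism is $\varepsilon$-private on $\mathcal G_d$ and that $\mathbb E_0|\mathbb E_\phi D_\phi|\le\rho$ in every test configuration, where $\rho=O(N^{-1/2})$. Then its error is $\Omega(\min\{N,1/\rho\})$.

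Without channels, $D_\phi$ expands as a sum over vertex covers. Each vertex of a cover contributes a factor $\varepsilon$. Because the placement is unknown, each connected component of the cover also contributes a factor $n^{-1/2}$.

**Lemma 4.4.** There is $\varepsilon_0(H)>0$ such that, for $\varepsilon\le\varepsilon_0$, every mechanism satisfying $\varepsilon$-edge-LDP on $\mathcal G_d$ has
$$\mathbb E_0|\mathbb E_\phi D_\phi|=O\big(\varepsilon^{\tau}/\sqrt N+1/N\big).$$

**Theorem 4.5.** Every mechanism satisfying $\varepsilon$-edge-LDP on $\mathcal G_d$ has error $\Omega(\min\{N,\sqrt N\varepsilon^{-\tau(H)}\})$.

## 5 Pattern Counting with Channels

In Algorithm 1, every node that passes a bit upward multiplies its bias by $\theta$. Channels let us separate the creation of a biased bit from its transport.

### 5.1 Sharing a Biased Bit

Let $s=\lceil\log_2(2/\varepsilon)\rceil$, and let $x$ attain $\kappa=\kappa(H)$. List each bundle $K$ exactly $\lceil sx_K\rceil$ times, as $K_1,\dots,K_q$. Every edge lies in at least $s$ members of the list, and $2^q=O(\varepsilon^{-\kappa})$.

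A *key* for a pattern edge $e$ consists of a bit $\gamma_e$ and, for each $j$ with $e\in K_j$, two bits $\alpha_{ej},\beta_{ej}$. Working modulo 2, define
$$\Phi=\sum_{j=1}^q\Big(\sum_{e\in K_j}\alpha_{ej}\Big)\Big(\sum_{e\in K_j}\beta_{ej}\Big).$$
Any two edges of a bundle meet, so we can assign each monomial $\alpha_{ej}\beta_{fj}$ to a common endpoint of $e$ and $f$. Let $\Phi_a$ be the sum of the monomials assigned to $a$, plus $\sum_{e\ni a}\gamma_e$. Then $\Phi_a$ depends only on the keys of edges at $a$, and $\sum_a\Phi_a=\Phi$.

**Lemma 5.1.** (i) With independent uniform keys, $\mathbb E(-1)^\Phi=2^{-q}$.

(ii) Let the key of $e=ab$ be uniform, and fix all other keys. Then each of the four values of $(\Phi_a,\Phi_b)$ has probability between $(1-2^{-s})/4$ and $(1+2^{-s})/4$.

### 5.2 Integrating Random Marking

The analyzer does not know where the copies are, so the shares must be added inside the network. Let $T$ now be a spanning tree of $H$ with root $a_0$. "Fresh" means uniform and independent of everything else.

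**Algorithm 2.**

1. Each node publishes a uniform mark $r_v\in V(H)$.
2. On each graph edge whose marks form a pattern edge $e$, the endpoint of smaller index sends a fresh key for $e$.
3. A node $v$ with mark $a$ privately draws independent picks $\psi_e(v)$ for the pattern edges $e=ab$. It resets a pick to $\bot$ if its mark is not $b$. It computes its share $w_v=\Phi_a$, using for $e$ the key on the channel to $\psi_e(v)$, or a fresh private key if that pick is $\bot$.
4. Process $T$ from the bottom upward. Node $v$ computes $y_v$ by adding to $w_v$, for each child edge $e$ of its mark, the bit received from $\psi_e(v)$. It uses a fresh bit if that pick is $\bot$.
   - If $r_v=a_0$, it publishes $y_v$.
   - Otherwise it sends $y_v$ to its pick for the parent edge, if there is one. It sends fresh bits to all its other neighbors that have the parent's mark.
5. The analyzer outputs $\dfrac{2^qh^hd^{2k}}{|\mathrm{Aut}\,H|}\displaystyle\sum_{v:\,r_v=a_0}(-1)^{y_v}$.

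**Theorem 5.2.** Algorithm 2 is $\varepsilon$-private on $\mathcal G_d$. More generally, the guarantee for $G$ and $G+uv$ holds whenever $u$ and $v$ have degree at most $d$ in $G+uv$.

**Theorem 5.3.** On $\mathcal G_d$, Algorithm 2 is unbiased and has standard deviation $O(\sqrt N d^{2k}\varepsilon^{-\kappa(H)})$.

*Communication analysis.* There are $O(1)$ rounds. A mark is needed only by the node's neighbors and the analyzer, so $O(M\log(2/\varepsilon)+N)$ bits suffice in total.

### 5.3 Lower Bound

In a mixed difference, each edge of a matching contributes a factor $\varepsilon$. A cycle contributes the trace of a product of matrices, and privacy controls only the products of consecutive pairs.

**Lemma 5.4.** Let $\ell\ge4$, and suppose that the Frobenius norms satisfy $\|B_iB_{i+1}\|_F\le\delta$ for all $i$ modulo $\ell$. Then $|\mathrm{tr}(B_1\cdots B_\ell)|\le\delta^{\ell/2}$.

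The condition $\ell\ge4$ excludes exactly the cycle that Section 5.1 exploits.

**Lemma 5.5.** Let a channel mechanism be $\varepsilon$-private on a class closed under edge deletion. Let $F$ be a set of non-edges of $G$ such that $G+F$ is in the class. Then, for every $t$,
$$|\partial_FP_G(t)|\le C\,\varepsilon^{\kappa(F)}P_G(t),$$
where $C$ depends only on $|F|$.

**Theorem 5.6.** Every channel mechanism that is $\varepsilon$-private on $\mathcal G_d$ has error $\Omega(\min\{N,\sqrt N\varepsilon^{-\kappa(H)}\})$.

Since $\kappa\ge\tau/2$, channels can at best replace $\varepsilon$ by $\sqrt\varepsilon$ in the error. Long paths and cycles come within $1/2$ of this limit in the exponent.

## 6 Privacy without a Degree Bound

We now require privacy on all graphs, and accuracy still on $\mathcal G_d$. Part of the gain survives.

Let $H$ be a tree with $k\ge2$. Let $J$ be a set of pairwise nonadjacent vertices of degree 2, none adjacent to a leaf. Fix a smooth function $g$ with $|g|\le1/2$, bounded first and second derivatives, and $g(x)=x$ for $|x|\le1/4$.

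Run Algorithm 1 with $S$ the set of non-leaves, the root outside $J$, all public signs equal to 1, and $\theta=c\varepsilon/d$ for a small constant $c$. For each $j\in J$, with child $a$, make two changes.

- A node $u$ with mark $a$ publishes nothing. It sends a sign $y_{uv}$ to each neighbor $v$ with mark $j$. Given $z_u$, these signs are independent, with mean $\theta z_u$ if $d(u)\le d$ and mean 0 otherwise.
- A node $v$ with mark $j$ makes no picks. It publishes a sign with mean $g(\lambda\sum_uy_{uv})$, where $\lambda=c\sqrt\varepsilon/d$.

**Theorem 6.1.** This mechanism is $\varepsilon$-private on all graphs. After rescaling, it is unbiased on $\mathcal G_d$ and has standard deviation $O_d(\sqrt N\varepsilon^{-\tau(H)+|J|/2})$.

For a path with $k\ge4$ edges, we can take $|J|=\lfloor k/2\rfloor-1$. For four edges the exponent is $5/2$, whereas every edge-LDP mechanism needs 3. The full gain, however, can depend on the degree bound.

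**Theorem 6.2.** Every channel mechanism for triangles that is $\varepsilon$-private on all graphs has error $\Omega(\min\{N,\sqrt N\varepsilon^{-3/2}\})$.

## 7 Future Work

We have not determined the exact exponent with channels when privacy must hold on all graphs. It lies in $[3/2,2]$ for triangles and in $[2,5/2]$ for the four-edge path. The joint dependence on $d$ and $\varepsilon$ is open in both models, as is the extension of our lower bounds to approximate privacy.

## A Appendix: Proofs

### A.1 Proofs for Section 4

**Proof of Theorem 4.1.** Adding an edge at $v$ changes the law of each of its picks by at most $1/d$ in total variation. Given the earlier transcript, $\mathbb Ez_v$ therefore changes by at most $2k/d$.

Each value of $y_v$ has probability at least $1/4$, and this probability changes by at most $\theta k/d\le\varepsilon/8$. The two probabilities are thus within a factor $1+\varepsilon/2$. Only the two endpoints are affected, and each speaks at most once. ∎

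**Proof of Theorem 4.2.** *Mean.* Fix the marks, signs and picks. Follow the picks for arcs of $T$ from a node $v$ with mark $a_0$. Different branches use nodes with different marks, so their reporting coins are independent.

If some node reached has a failed pick, then $\mathbb Ey_v=0$. Otherwise we reach one node for each $a\in S$, and
$$\mathbb Ey_v=\theta^\tau\prod_b\prod_{i\in I(b)}\sigma_i(w_i).$$
Here $w_i$ is the pick made for the arc $i$, or the node reached for $b$ when $i=b$.

Now average over the signs. A product over a nonempty proper subset of $(\sigma_i(w))_{i\in I(b)}$ has mean 0. So the factor for $b$ has mean 1 if all $w_i$, $i\in I(b)$, coincide, and mean 0 otherwise.

Coincidence for all $b$ means that there is an embedding $\phi$ with $\phi(a_0)=v$, with $r_{\phi(a)}=a$ for all $a$, and with $\psi_{(a,b)}(\phi(a))=\phi(b)$ for all arcs. There is at most one such embedding for each $v$. A given embedding meets the conditions on marks and picks with probability $h^{-h}d^{-k}$. Hence the output is unbiased.

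*Variance.* Let every node draw picks for all $k$ arcs, whether it uses them or not. Let $\omega_w$ collect the mark, signs, picks and reporting coin of $w$. Let $R_w$ count the nodes from which $w$ is reached by following picks along some sequence of distinct arcs, possibly empty. Resampling $\omega_w$ changes $Y=\sum_{r_v=a_0}y_v$ by at most $2R_w$.

For a fixed set $A$, the size of $\psi_e^{-1}(A)$ is a sum of independent Bernoulli variables with total mean at most $|A|$. Its second moment is therefore at most $|A|^2+|A|$. The maps $\psi_e$ are independent. By induction, the preimage of $w$ along $j$ distinct arcs has mean size at most 1 and second moment at most $j+1$.

There are $O(1)$ sequences, so $\mathbb ER_w^2=O(1)$. Lemma 3.5 gives $\mathrm{Var}\,Y=O(N)$, and rescaling gives the bound. ∎

**Proof of Lemma 4.3.** Reserve $\lfloor N/h\rfloor$ nodes for each pattern vertex. Put
$$B=\Big\lfloor\tfrac12\min\{\lfloor N/h\rfloor,\,1/\rho\}\Big\rfloor,$$
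which is $\Omega(\sqrt N)$. Choose $B$ placements into the reserved sets, uniformly subject to having disjoint images. On each placement, draw a uniform subgraph of $H$ conditioned on the number of omitted edges being odd, or on its being even. Call these *odd* and *even* gadgets. Each parity class has $2^{k-1}$ members.

Change the gadgets from odd to even one at a time. Conditioning on the other placements and gadgets gives a test configuration. One change therefore moves the transcript law by at most $\frac12\cdot2^{1-k}\rho\le\rho/2$ in total variation. All $B$ changes move it by at most $1/4$.

If all gadgets are odd, every component has fewer than $k$ edges, so $Q_H=0$. If all are even, then $Q_H\sim\mathrm{Bin}(B,2^{1-k})$, which exceeds $2^{-k}B$ with probability at least $0.9$ for large $N$.

Suppose the error is $\alpha\le2^{-k-1}B$. The output then exceeds $\alpha$ with probability at most $1/3$ in the first case and at least $0.6$ in the second. These differ by more than $1/4$, a contradiction. ∎

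**Proof of Lemma 4.4.** All norms and martingales are with respect to $P_{G_0}$. Without channels, (1) reads $P_G(t)=\pi(t)\prod_vL_v(t,\mathcal N_G(v))$, where $\mathcal N_G(v)$ is the neighbor set. The same formula holds for each prefix $t_{\le j}$.

Let $U=\bigcup_aU_a$. For $v\in U$ and $A\subseteq U\setminus\{v\}$ with $|A|\le d(H)$, put
$$\Lambda^{v,A}_j=L_v(t_{\le j},A)\big/L_v(t_{\le j},\emptyset).$$
This process moves only when $v$ speaks. We omit $j$ for final values.

*Step 1: $\Lambda^{v,A}$ is a martingale, and $\|\Lambda^{v,A}-1\|_p=O(\varepsilon)$ for $p=h^2$.*

Let $G_1$ be $G_0$ with $v$ joined to all of $A$. By privacy, $R_j=P_{G_1}(t_{\le j})/P_{G_0}(t_{\le j})$ is a martingale with values in $[e^{-k\varepsilon},e^{k\varepsilon}]$. When $v$ speaks, $R$ and $\Lambda^{v,A}$ change by the same factor. So
$$\Lambda^{v,A}_j=\prod_{i\le j}(1+x_i),\qquad x_i=\mathbf 1\{v\text{ speaks at step }i\}\,\frac{R_i-R_{i-1}}{R_{i-1}}.$$
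The $x_i$ are martingale differences, which proves the first claim.

Let $\xi=\sum_ix_i$. Lemma 3.3, applied to $R-1$, gives $\|\xi\|_r\le Cr\varepsilon$ for every $r\ge1$, with $C=C(H)$. Expanding the exponential and using $r^r/r!\le e^r$ gives $\mathbb E_0e^{2p|\xi|}\le2$ when $\varepsilon_0$ is small.

We may also assume $|x_i|\le1/2$. Then $\xi-[\xi]\le\log\Lambda^{v,A}\le\xi$, and hence
$$|\Lambda^{v,A}-1|\le|\xi|e^{|\xi|}+[\xi].$$
The first term has $L^p$ norm $O(\varepsilon)$ by Cauchy–Schwarz. The second has $L^p$ norm $O(\varepsilon^2)$ by Lemma 3.3.

*Step 2: only vertex covers contribute.*

For $X\subseteq E(H)$, put $\mu_a=\Lambda^{\phi(a),\,\phi(\mathcal N_X(a))}-1$. Then
$$D_\phi=\sum_X(-1)^{k-|X|}\prod_a(1+\mu_a)=\sum_{S\subseteq V(H)}\ \sum_X(-1)^{k-|X|}\prod_{a\in S}\mu_a .$$
If $S$ misses both ends of an edge, toggling that edge in $X$ cancels the inner sum.

*Step 3: each component costs $n^{-1/2}$.*

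Fix $X$ and a vertex cover $S$, and let $S_1,\dots,S_c$ be the components of $H[S]$. Condition on $\phi$ outside $S$. The product $Y_i^\phi=\prod_{a\in S_i}\mu_a$ now depends on $\phi$ only through its values on $S_i$. So the average of $\prod_{a\in S}\mu_a$ over the rest of $\phi$ is $\prod_iZ_i$, where $Z_i=\mathbb E_\phi Y_i^\phi$.

At each step at most one factor of $Y_i^\phi$ moves, and which one is predictable. Thus $Y_i^\phi$ is a martingale starting at 0. Its increment vanishes unless the speaker lies in $\phi(S_i)$. For a fixed transcript and step, this has probability at most $1/n$ over $\phi$. Cauchy–Schwarz therefore gives
$$[Z_i]\le n^{-1}\,\mathbb E_\phi\big([Y_i^\phi]\big).$$
Apply Lemma 3.3, Minkowski's inequality in $L^{h/2}$, and Lemma 3.3 again. Then apply Hölder's inequality and Step 1. This gives
$$\|Z_i\|_h\le(h-1)^2n^{-1/2}\max_\phi\|Y_i^\phi\|_h=O(n^{-1/2}\varepsilon^{|S_i|}).$$

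Since $c\le h$, Hölder's inequality gives $\mathbb E_0|\prod_iZ_i|=O(n^{-c/2}\varepsilon^{|S|})$. If $c=1$, then $|S|\ge\tau$. If $c\ge2$, the bound is $O(1/n)$. Average over the conditioning and sum over the $O(1)$ pairs $(X,S)$. ∎

**Proof of Theorem 4.5.** For $\varepsilon\le\varepsilon_0$, combine Lemmas 4.3 and 4.4. For $\varepsilon>\varepsilon_0$ the claim is $\Omega(\sqrt N)$. This follows from Theorem 5.6, whose proof does not use the present theorem. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 5.1.** For independent uniform bits, $\mathbb E(-1)^{\alpha\beta}=1/2$. The $q$ summands of $\Phi$ are independent products of this kind, which gives (i).

For (ii), every monomial involving the key of $e$ is assigned to $a$ or $b$. So, for some constants $c,c_j,c_j'$,
$$\Phi_a+\Phi_b=c+\sum_{j:\,e\in K_j}(\alpha_{ej}+c_j)(\beta_{ej}+c_j').$$
Hence $|\mathbb E(-1)^{\Phi_a+\Phi_b}|\le2^{-s}$. Each of $\Phi_a$ and $\Phi_b$ alone is uniform, because it contains $\gamma_e$. Fourier inversion on $\{0,1\}^2$ gives the claim. ∎

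**Proof of Theorem 5.2.** Fix the marks. If $r_ur_v$ is not a pattern edge, the two views have the same law. Otherwise let $e=r_ur_v$.

By the degree assumption, $u$ and $v$ pick each neighbor with probability exactly $1/d$ in both graphs. We can therefore generate the picks on $G$ from those on $G+uv$, by replacing every pick across $uv$ with $\bot$. Condition on the picks on $G+uv$, and on all keys used except those that $u$ and $v$ use for $e$.

*Case 1: $u$ and $v$ do not both pick each other.* At most one node uses the key on $uv$, so that key acts as a fresh private key. A bit sent across $uv$ is either ignored or fresh. The two views have the same law.

*Case 2: $u$ and $v$ pick each other.* On $G$, the pair $(w_u,w_v)$ is uniform. On $G+uv$, it has the law in Lemma 5.1(ii). That lemma applies because $e$ is the only pattern edge for which both nodes use a key.

We claim that the view is the same randomized function of $(w_u,w_v)$ on both graphs. This is clear if $e\notin T$. Suppose that $e\in T$ and that $r_u$ is the child. On $G$, node $u$ sends $y_u$ to nobody, and $v$ adds a fresh bit. But $y_u$ is itself fresh, since $w_u$ is uniform and is used nowhere else. We may thus let $v$ add $y_u$ without changing the law of the view, which proves the claim.

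The ratio of view probabilities therefore lies in $[1-2^{-s},1+2^{-s}]\subseteq[e^{-\varepsilon},e^\varepsilon]$. Averaging over the conditioning preserves these bounds. ∎

**Proof of Theorem 5.3.** Call an embedding $\phi$ *selected* if $r_{\phi(a)}=a$ for all $a$, and $\phi(a)$ and $\phi(b)$ pick each other for every pattern edge $ab$. This has probability $h^{-h}d^{-2k}$. Since $H$ is connected, selected embeddings have disjoint images. Let $X$ be their number, and let $Y=\sum_{r_v=a_0}(-1)^{y_v}$.

Fix the marks and picks. For $v$ with mark $a_0$, let $C_v$ be the set of nodes reached from $v$ by going down $T$ along mutual picks. These sets are disjoint, and the marks within each are distinct. The bit $y_v$ equals $\sum_{u\in C_v}w_u$, plus one fresh bit for each child pick in $C_v$ that is not mutual. There are three cases.

- If such a fresh bit occurs, then $y_v$ is uniform.
- Suppose that $C_v$ contains all marks, but for some pattern edge $e$ its two nodes do not pick each other. They use different keys for $e$. The corresponding bits $\gamma_e$ do not cancel, so $y_v$ is uniform.
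- Otherwise $C_v$ is the image of a selected embedding, and $y_v$ is $\Phi$ evaluated on independent uniform keys.

By Lemma 5.1(i), the conditional mean of $Y$ is $2^{-q}X$. So the output is unbiased.

The nodes of $C_v$ use at most $2k$ keys, and each key is used by at most two nodes. Thus $y_v$ is conditionally correlated with at most $2k$ other published bits, and the conditional variance of $Y$ is at most $(2k+1)N$.

Resampling one node's mark and picks changes $X$ by at most 1, so $\mathrm{Var}\,X\le N$ by Lemma 3.5. Hence $\mathrm{Var}\,Y=O(N)$. Rescale, using $2^q=O(\varepsilon^{-\kappa})$. ∎

**Proof of Lemma 5.4.** Pad the matrices with zeros to a common square size, and put $X=B_1\cdots B_\ell$. Then $X^2=Y_1\cdots Y_\ell$, where $Y_i=B_{2i-1}B_{2i}$ with indices modulo $\ell$. Lemma 3.4 with $p=2/\ell$, followed by Hölder's inequality, gives
$$\sum_j|\lambda_j(X)|^{4/\ell}\le\sum_j\prod_i\mathrm{sv}_j(Y_i)^{2/\ell}\le\prod_i\|Y_i\|_F^{2/\ell}\le\delta^2 .$$
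Since $4/\ell\le1$,
$$|\mathrm{tr}\,X|\le\sum_j|\lambda_j(X)|\le\Big(\sum_j|\lambda_j(X)|^{4/\ell}\Big)^{\ell/4}\le\delta^{\ell/2}.\qquad∎$$

**Proof of Lemma 5.5.** By Lemma 3.2, $F$ contains a vertex-disjoint union $F_0$ of single edges and odd cycles of length at least five that covers $2\kappa(F)$ nodes. Now $\partial_FP_G$ is a signed sum of the terms $\partial_{F_0}P_{G+X}$ over $X\subseteq F\setminus F_0$, and $P_{G+X}\le e^{|F|}P_G$. So we may assume $F=F_0$.

Fix $t$ and the records on the edges of $G$. Let $W(m)$ be the right side of (1), as a function of $m=(m_e)_{e\in F}$. Write $W(\bot)$ for its value when all entries are $\bot$. Put $\chi(\bot)=-1$, and $\chi(y)=1$ for every other record. It suffices to prove
$$\Big|\sum_mW(m)\prod_{e\in F}\chi(m_e)\Big|\le C\varepsilon^{\kappa(F)}W(\bot),\tag{2}$$
because summing (2) over the fixed records gives the lemma.

Let $\eta=e^\varepsilon-1\le2\varepsilon$. For each $e\in F$ and all values of the other entries, privacy gives
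$$\Big|\sum_{m_e}\chi(m_e)W(m)\Big|\le\eta\,W(m)\big|_{m_e=\bot}.\tag{3}$$
In particular, a configuration of positive weight keeps positive weight when any entry is set to $\bot$. If $W(\bot)=0$, all weights therefore vanish and (2) holds.

Otherwise, divide each $L_v$ by its value at the all-$\bot$ configuration. The signed sum in (2), divided by $W(\bot)$, then factors over the components of $F$. Setting the other components to $\bot$ shows that (3) holds within each component. A single edge contributes at most $\eta$ in absolute value.

Consider a cycle $v_1,\dots,v_\ell$ with edges $e_i=v_iv_{i+1}$. Let $A_i(x,y)$ be the normalized factor of $v_i$ when $e_{i-1}$ has record $x$ and $e_i$ has record $y$. Thus $A_i(\bot,\bot)=1$. Put
$$f_i(y)=A_i(\bot,y),\qquad g_i(y)=A_{i+1}(y,\bot).$$
The configuration with $y$ on $e_i$ and $\bot$ elsewhere has weight $f_i(y)g_i(y)$. If this is zero, then $y$ occurs on $e_i$ in no configuration of positive weight, and we discard it. By (3),
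$$\sum_yf_i(y)g_i(y)\le2+\eta\le4.\tag{4}$$

Apply (3) to $e_i$, with $x$ on $e_{i-1}$, $z$ on $e_{i+1}$, and $\bot$ on the remaining edges. Since $\ell\ge4$, the nodes other than $v_i$ and $v_{i+1}$ contribute the factor $f_{i-1}(x)g_{i+1}(z)>0$ to both sides. Cancelling it leaves
$$\Big|\sum_yA_i(x,y)\chi(y)A_{i+1}(y,z)\Big|\le\eta\,g_{i-1}(x)f_{i+1}(z).$$
Define
$$B_i(x,y)=\sqrt{\frac{f_{i-1}(x)}{g_{i-1}(x)}}\;A_i(x,y)\,\chi(y)\,\sqrt{\frac{g_i(y)}{f_i(y)}} .$$
The square roots cancel around the cycle, so the cycle's signed sum is $\mathrm{tr}(B_1\cdots B_\ell)$. Moreover,
$$|(B_iB_{i+1})(x,z)|^2\le\eta^2\,f_{i-1}(x)g_{i-1}(x)\,f_{i+1}(z)g_{i+1}(z).$$
By (4), $\|B_iB_{i+1}\|_F\le4\eta$. Lemma 5.4 bounds the cycle's contribution by $(4\eta)^{\ell/2}$. Multiplying over the components proves (2). ∎

**Proof of Theorem 5.6.** Fix a test configuration, and let $\phi$ and $\phi'$ have disjoint images. For $X\subseteq\phi(E(H))$ and $X'\subseteq\phi'(E(H))$, no edge of $G_0+X+X'$ leaves either image. Summing (1) over the records therefore gives
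$$P_{G_0+X}(t)\,P_{G_0+X'}(t)=P_{G_0}(t)\,P_{G_0+X+X'}(t).$$
It follows that
$$\mathbb E_0[D_\phi D_{\phi'}]=\sum_{X,X'}(-1)^{|X|+|X'|}\sum_tP_{G_0+X+X'}(t)=0.$$

A given placement meets an independent one with probability at most $h/n$. Using $2|D_\phi D_{\phi'}|\le D_\phi^2+D_{\phi'}^2$ for the pairs that meet, we obtain
$$\mathbb E_0(\mathbb E_\phi D_\phi)^2\le\frac hn\,\mathbb E_0\mathbb E_\phi D_\phi^2.\tag{5}$$
Lemma 5.5 gives $|D_\phi|=O(\varepsilon^\kappa)$. Apply Lemma 4.3 with $\rho=O(\varepsilon^\kappa/\sqrt N)$. ∎

### A.3 Proofs for Section 6

**Proof of Theorem 6.1.** *Privacy.* Call a node a *relay* if its mark is in $J$. Expose the view against $uv$ in time order. After the marks are posted, each node acts at most once, and only the conditional laws at $u$ and $v$ can differ between the two graphs.

A non-relay contributes the same number of visible signs on both graphs. These signs are either uniform, or there are at most $d$ of them and, given $z$, they are independent with means in $[-\theta,\theta]$. On either graph, their law is thus within a factor $e^{O(d\theta)}=e^{O(c\varepsilon)}$ of uniform.

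A relay $v$ is affected only if $u$ has the mark of its child. It then receives one extra sign $y=y_{uv}$, which is not in the view. Given $z_u$ and the view so far, the mean of $y$ lies in $[-\theta,\theta]$. The same is then true given only the view so far. By Taylor's theorem, for every $x$,
$$|\mathbb E\,g(x+\lambda y)-g(x)|\le\lambda\theta\|g'\|_\infty+\tfrac12\lambda^2\|g''\|_\infty=O(c\varepsilon).$$
Both values of the relay's report have probability at least $1/4$, so their probabilities change by a factor $e^{O(c\varepsilon)}$. For small $c$, the total factor is at most $e^\varepsilon$.

*Utility.* On $\mathcal G_d$, the argument of $g$ has absolute value at most $\lambda d\le1/4$, so $g$ acts as the identity. Fix the marks. Different branches of $H$ use independent coins.

By induction from the leaves, a sign emitted by a node $v$ with mark $a$ has mean $c_a$ times the number of mark-respecting embeddings of the subtree at $a$ that send $a$ to $v$. The constants are
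$$c_a=\begin{cases}1&\text{if }a\text{ is a leaf},\\ \lambda c_b&\text{if }a\in J\text{ has child }b,\\ \theta\prod_{b\text{ child of }a}(c_b/d)&\text{otherwise.}\end{cases}$$
Thus $c_{a_0}=\Theta_d(\varepsilon^{\tau-|J|/2})$. Multiplying the sum of the root reports by $h^h/(c_{a_0}|\mathrm{Aut}\,H|)$ gives an unbiased estimate.

Each term of that sum is bounded and depends only on the marks and coins of nodes within distance $k$. So the sum has variance $O_d(N)$. ∎

**Proof of Theorem 6.2.** Fix a test configuration with sets $U_1,U_2,U_3$, a transcript $t$, and nodes $u\in U_1$ and $v\in U_2$. For $b\in U_3$, put $D(b)=D_{(u,v,b)}(t)$.

Let $\ell=\lceil\varepsilon^{-1/2}\rceil$. For any distinct $b_1,\dots,b_\ell\in U_3$, define
$$G_{i,j}=G_0+\{ub_1,\dots,ub_i\}+\{vb_1,\dots,vb_j\}.$$
Every graph between $G_0$ and $G_{\ell,\ell}$ gives $t$ probability at most $e^{2\ell\varepsilon}P_{G_0}(t)\le e^4P_{G_0}(t)$. Telescoping in both indices gives
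$$\sum_{i,j=1}^\ell\partial_{\{uv,\,ub_i,\,vb_j\}}P_{G_{i-1,j-1}}=\partial_{\{uv\}}\big(P_{G_{\ell,\ell}}-P_{G_{\ell,0}}-P_{G_{0,\ell}}+P_{G_{0,0}}\big).$$
Evaluate this at $t$ and divide by $P_{G_0}(t)$. The right side is $O(\varepsilon)$.

For $i\ne j$, the edges $ub_i$ and $vb_j$ are disjoint, so the term is $O(\varepsilon^2)$ by Lemma 5.5.

For $i=j$, delete the added edges of $G_{i-1,i-1}$ one at a time. Each deletion changes the term by a mixed difference over a triangle with a pendant edge. That graph has two disjoint edges, so the change is $O(\varepsilon^2)$. The term is therefore $D(b_i)+O(\ell\varepsilon^2)$.

Since $\ell^2\varepsilon^2\le4\varepsilon$, we conclude that $|\sum_iD(b_i)|\le C\varepsilon$ for any $\ell$ distinct nodes, with an absolute constant $C$. Hence fewer than $\ell$ nodes have $D(b)>C\varepsilon/\ell$, and fewer than $\ell$ have $D(b)<-C\varepsilon/\ell$. This holds trivially if $n<\ell$. On these exceptional nodes, $|D(b)|=O(\varepsilon)$ by Lemma 5.5. Thus, for every $t$,
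$$\mathbb E_\phi D_\phi^2=O(\varepsilon^3+\ell\varepsilon^2/n)=O(\varepsilon^3+1/n).$$
By (5), Lemma 4.3 applies with $\rho=O(\varepsilon^{3/2}/\sqrt N+1/N)$. ∎
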